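# One-Pass Sparse Clustering of Non-spherical Gaussian Mixtures: A Tight Memory–Sample Tradeoff below √s Bits per Feature

Claude

*Autonomous unpublished manuscript*

## Abstract

We study clustering a mixture of two Gaussians in $\mathbb R^d$, with $s$ relevant features and constant separation, from one pass over the data and $md$ bits of memory. We exhibit a family with diagonal covariances of condition number $1+O(1/s)$ whose sample complexity is $s^4/m^2$, up to a factor $s^\varepsilon$. The lower bound holds for $1\le m\le s^{1/2-\varepsilon}$ and $s^C\le d\le \exp(s^{1/C})$, where $C$ depends on $\varepsilon$ and the separation. It is unconditional and allows unlimited computation. Without the memory limit, $O(s^2\log d)$ observations suffice for this family in polynomial time. In the non-spherical model of Azizyan, Singh and Wasserman, with bounded means and $d$ in the same range, one-pass methods with nearly linear memory can lower the sparsity exponent from 6 to 4, and no further.

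## 1 Introduction

Feature selection for clustering often starts by screening the coordinates one at a time. This takes one pass and a few counters per feature. For two spherical Gaussians whose means differ in $s$ coordinates, it succeeds with $O(s^2\log d)$ observations [2]. Azizyan, Singh and Wasserman [1] showed that non-spherical mixtures with a sparse discriminant direction can also be clustered efficiently. Their method fits every pair of coordinates, and their guarantee needs about $s^6\log d$ observations. They asked for lower bounds.

A small departure from sphericity already makes screening expensive. Fix $\rho>0$, a set $S$ of $s$ features and signs $\sigma_j$. With a uniform label $Y\in\{\pm1\}$ and independent standard normals $G_j$, let
$$X(j)=\begin{cases}\sigma_j\delta_0Y+\sqrt{1-\delta_0^2}\,G_j,&j\in S,\\ G_j,&j\notin S,\end{cases}\qquad \delta_0^2=\frac{\rho}{s+\rho}.\tag{1}$$
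A relevant coordinate first differs from a standard normal in its fourth moment, by order $s^{-2}$. Screening therefore needs about $s^4$ observations. Two relevant coordinates have correlation of order $1/s$, which is visible after about $s^2$ observations, but comparing all pairs takes much more memory. We determine how these two costs trade off.

**Related work.** Verzelen and Arias-Castro [3] obtained the rate $s\log d$ for detection and feature selection by exhaustive search. They also obtained $s^4\log d$ for coordinatewise tests with unknown covariance. Cai, Ma and Zhang [4] gave minimax clustering rates for a suitably initialized EM algorithm. Statistical query and low-degree bounds for spherical mixtures lie at $s^2$ [5, 6]. Up to logarithms, those methods cannot give more for (1), since pairwise correlations solve it.

The closest memory bound is due to Pensia, Gupta and Vedantam [7]. For a smooth class of sparse non-Gaussian component problems matching $2k-1$ moments, they show that one pass over $n$ observations needs $M=\Omega(ds/n^{2/k})$ bits. With three matched moments, this falls below $d$ once $n>s$. Garg, Hastings, Pabbaraju and Sharan [8] prove $nM=\Omega(d^{0.99}/s)$ for sparse PCA. Dagan and Shamir [9] treat a single pair whose correlation is polynomially small in $d$, and Dudeja and Hsu [10] treat dense problems. At $M\approx d$, no bound on the product $nM$ can give much more than $s^2$ for (1), because storing $O(s\log d)$ observations suffices.

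Our proof reduces from a version of Valiant's light bulb problem [11], using a change of measure in the spirit of [12]. Tracking a likelihood ratio through memory states goes back to Raz [13]. Tracking Fourier levels along a stream appears in Kapralov and Krachun [14]. We also use the conditioning, or "pinning", argument of [15, 16].

**Contributions.** In the range of $m$ and $d$ stated in the abstract:

- One-pass algorithms for (1) with $n\le s^{4-\varepsilon}/m^2$ can neither cluster appreciably better than chance nor find a relevant feature.
- A simple algorithm succeeds on (1) with $O(s^4\log^3d/m^2)$ observations.
- For the model of [1] with bounded means, $O(s^4\log d)$ observations and $O(d\log n)$ bits suffice, so the exponent 4 is optimal at that memory.

Section 2 gives the setup, Section 3 the algorithms and Section 4 the lower bound. Section 5 lists the remaining questions.

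## 2 Problem Setup and Assumptions

We use the model of [1], with a bound on the means added to allow finite precision.

- **A1)** The observations are i.i.d. from $\frac12N(\mu_1,\Sigma)+\frac12N(\mu_2,\Sigma)$. Put $\Delta=(\mu_1-\mu_2)/2$ and $\beta=\Sigma^{-1}\Delta$. The separation $\rho=\Delta^\top\beta>0$ is a constant.
- **A2)** The set $S$ of relevant features, namely the support of $\beta$, has at most $s$ elements.
- **A3)** There are constants $\eta_0,D_0>0$ with $\|\Sigma\|_2,\|\mu_1\|_\infty,\|\mu_2\|_\infty\le D_0$. Moreover $\|\Sigma v\|_2\ge\eta_0\|v\|_2$ whenever $\|v_{T^c}\|_1\le\|v_T\|_1$ for some $|T|\le s$.

Let $\mathcal D$ be the family (1), over all $S$ and all signs. It satisfies A1–A3.

The overlap $\Upsilon(\psi)$ of a clustering rule $\psi$ is its error probability on a fresh observation, minimized over the two namings of the clusters. Its smallest value is $\Phi(-\sqrt\rho)$.

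A *one-pass algorithm with $M$ bits* has states $Z_t\in\{0,1\}^M$. Each $Z_t$ is an arbitrary measurable function of $t$, $Z_{t-1}$, the $t$-th observation and a free random seed. The output is any function of $Z_n$ and the seed.

## 3 Proposed Methods

### 3.1 Searching pairs

**Proposition 1.** *Let $s\ge2$, $1\le m\le s$, and let $d\ge s^5$ be sufficiently large. With $md$ bits and $O(s^4\log^3d/m^2)$ observations, a one-pass algorithm recovers $S$ and the optimal rule with probability $0.9$, for every member of $\mathcal D$.*

*Proof.* Keep only the signs of the entries. Two relevant features then have correlation $\pm c_s$, where $c_s\asymp1/s$. All other pairs are independent. By Hoeffding's inequality, $w_0=Cs^2\log d$ observations estimate a correlation to within $c_s/3$, except with probability $d^{-10}$.

In each round, store $w_0$ observations of $r=\lfloor md/(2w_0)\rfloor$ random features and test all their pairs. The round contains two relevant features with probability $\Omega((rs/d)^2)$. So $O((s\log d/m)^2)$ rounds find a relevant feature with probability $0.95$.

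Now correlate this feature with all others, in $O(\log w_0)$ batches that fit in memory. This gives $S$, and the signs up to a global flip. ∎

With memory $w_0d$, a single round can include every feature. This is the polynomial-time method with $O(s^2\log d)$ observations.

### 3.2 Starting from a marginal

**Proposition 2.** *Assume A1–A3 and $1\le\log d\le s$, and fix $\varepsilon>0$. With $n=O(s^4\log d)$ observations and $O(d\log n)$ bits, a one-pass algorithm attains $\Upsilon(\widehat\psi)\le\Phi(-\sqrt\rho)+\varepsilon$ with probability $0.9$.*

*Proof.* As in [1], $\|\beta\|_1\le B:=\sqrt{sD_0\rho}/\eta_0$. Hence $\|\Delta\|_\infty\ge\rho/B$.

Let $c$ be a small constant. By truncation and Bernstein's inequality, $O(s^4\log d)$ observations estimate any $O(d)$ given moments of order at most four to within $c/s^2$, with probability $0.99$. We use fresh observations in each of three stages.

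1. Estimate the mean and the marginal fourth cumulants $-2\Delta_j^4$. The most negative estimate selects $j_*$ with $|\Delta_{j_*}|\ge\|\Delta\|_\infty/2$, and gives $|\Delta_{j_*}|$ to relative error $O(c)$.
2. Estimate the joint cumulants $-2\Delta_{j_*}^3\Delta_j$. This gives $a\Delta$ to sup-norm error $O(c/\sqrt s)$, for a scalar $a$ with $|a|=1+O(c)$.
3. Let $\Gamma=\Sigma+\Delta\Delta^\top$ be the covariance of the mixture. Apply the Frank–Wolfe method to $\frac12v^\top\Gamma v-a\Delta^\top v$ on $\|v\|_1\le2B$. Estimate each vector $\Gamma v$ to sup-norm error $c/\sqrt s$ from $O(s^3\log d)$ observations.

A Frank–Wolfe step of size $\gamma$ turns an optimality gap $g$ into at most $(1-\gamma)g+O(\gamma c+\gamma^2B^2)$. With $\gamma=2/(k+2)$ at step $k$, the gap is $O(c)$ after $O(s/c)$ steps.

The minimizer is $v_*=a\beta/(1+\rho)$, so $(v-v_*)^\top\Gamma(v-v_*)=O(c)$. Along $v$, the estimated mean has error $O(c)$. For small $c$, the hyperplane normal to $v$ through that mean has the claimed overlap. Each of the $O(d)$ counters needs $O(\log n)$ bits. ∎

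## 4 Main Result

**Theorem 1.** *For every $\rho>0$ and $\varepsilon\in(0,\frac12)$ there is a constant $C$ with the following property. Suppose $s\ge2$ and*
$$s^C\le d\le\exp(s^{1/C}),\qquad1\le m\le s^{1/2-\varepsilon},\qquad n\le s^{4-\varepsilon}/m^2 .$$
*Then there is a prior on $\mathcal D$ under which every one-pass algorithm with $md$ bits has $\mathbb E\,\Upsilon(\widehat\psi)\ge\frac12-\varepsilon$.*

The proof shows that an algorithm makes progress only when it holds about $s^2$ bits on each of two relevant features at once. At a given time this has probability about $(m/s)^2$. Collecting that many bits takes about $s^2$ steps, so the algorithm gets only about $n/s^2$ attempts.

**Conventions.** If no such $C$ existed, there would be a sequence of counterexamples with $s\to\infty$, $\log d/\log s\to\infty$ and $\log d=s^{o(1)}$. We work along such a sequence. *Negligible* means $s^{-\omega(1)}$, so every fixed negative power of $d$ is negligible. All estimates are uniform over times, blocks and states.

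Put $\eta=\varepsilon/40$ and
$$\delta=s^{\eta-1/2},\qquad b=s^{1-4\eta},\qquad w=\lceil s^{2-12\eta}\rceil,\qquad K=\lceil20/\eta\rceil .$$
Increasing $m$ if necessary, we may assume $s^\eta\le m\le s^{1/2-8\eta}$ and $n\le s^{4-38\eta}/m^2$. Write $M=md$.

On $\{\pm1\}^n$, densities, norms and inner products refer to the uniform measure. The characters are $\chi_I$, the degree-$k$ part of $g$ is $g^{(k)}$, and $T_rg=\sum_kr^kg^{(k)}$.

We use hypercontractivity [17]: $\|T_rg\|_q\le\|g\|_p$ for $1<p\le q$ and $r^2\le(p-1)/(q-1)$. For $q\ge2$ it gives $\|P\|_q\le q^{k/2}\|P\|_2$ for polynomials of degree $k$, also in Gaussian space. If a density satisfies $f\le e^\kappa$ with $\kappa\ge1$, it gives, for any $P$,
$$\|(fP)^{(k)}\|_2^2\le\kappa^k\|fP\|_{1+1/\kappa}^2\le e^2\kappa^k\langle f,P^2\rangle.\tag{2}$$

### 4.1 Reduction to a Boolean problem

Form $s$ disjoint blocks of $\lfloor d/s\rfloor$ features. The prior picks one feature and one sign uniformly in each block. We view the data as a matrix whose rows are the observations.

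**Equalizing the marginals.** Let $\nu$ be the law of a relevant entry and $\lambda$ its density relative to $N(0,1)$. In normalized Hermite polynomials,
$$\lambda=1+\sum_{r\ge4\text{ even}}\delta_0^rh_r(1)h_r,\qquad |h_r(1)|\le e^{O(r)}.$$
For $q=10\log d$, it follows that $\|\lambda-1\|_q=O(q^2/s^2)$.

For centered $g$ and $q\ge2$ one has $\|1+g\|_q^2\le1+(q-1)\|g\|_q^2$ [18]. Hence $\|\lambda^{\otimes n}\|_q\le1.1$, and
$$\nu^{\otimes n}(\lambda^{\otimes n}>2)\le2(0.55)^q\le d^{-5}.$$
So $N(0,I_n)$ is within total variation $d^{-5}$ of $\frac12\nu^{\otimes n}+\frac12\nu'$ for some law $\nu'$. At negligible cost, draw every irrelevant column from this mixture.

Put $D_1=\lfloor d/(4s)\rfloor$. Except with negligible probability, each block has at least $D_1-1$ irrelevant columns drawn from $\nu^{\otimes n}$. Keep $D_1-1$ of them at random, together with the relevant column. Put the kept positions and all other columns into the seed. The relevant position is still uniform among those kept.

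**Passing to bits.** A *pointer* is a column together with a sign. For a pointer $p$, write $X_p$ for the signed column. The Boolean problem has a uniform pointer $\theta_a$ in each block $a$ and uniform labels $y\in\{\pm1\}^n$. Given these, all entries are independent signs. Entry $i$ of $X_{\theta_a}$ has mean $\delta y_i$, and all other entries have mean zero. Relative to the uniform law $P_0$, a row $x$ has density
$$\Lambda_\theta(x)=\tfrac12\sum_{u=\pm1}\prod_a\bigl(1+\delta u\,x(\theta_a)\bigr).$$

We have $N(\pm\delta_0,1-\delta_0^2)=(1\pm g)\nu$, where $g(x)=\tanh(\delta_0x/(1-\delta_0^2))$. Let $\bar g$ be $g$ clipped to $[-\delta,\delta]$, and replace each bit $u$ by a draw from $(1+u\bar g/\delta)\nu$. Unbiased bits become $\nu$, and bits of mean $\pm\delta$ become $(1\pm\bar g)\nu$. Since $\nu(|g|>\delta)$ is negligible, it suffices to treat the Boolean problem. Fix the seed.

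**Pinning.** All entropies and mutual informations below are computed under $P_0$.

**Lemma 1.** *At negligible cost, we may assume that each block has $D\in[D_1/2,D_1]$ columns and that the following holds. For all times $\tau,t$, every block and every finite-valued random variable $U$,*
$$\operatorname{avg}_jI(X_j;U\mid Z_\tau,Z_t)\le(H(U)+1)D^{-1/3}.$$

*Proof.* Order each block at random and condition on the orders. Let $\Xi_l$ be the tuple of $l$-th columns. By exchangeability,
$$h(l)=H(\Xi_{l+1}\mid Z_\tau,Z_t,\Xi_{\le l})$$
is nonincreasing, and it lies in $[0,sn]$.

Take $r=\lceil D_1^{1/3}\rceil$ and a uniform integer $l\in[0,D_1/2]$. The total correlation of $\Xi_{l+1},\dots,\Xi_{l+r}$ given $(Z_\tau,Z_t,\Xi_{\le l})$ is the sum of their conditional entropies minus their joint conditional entropy. It is at most $r(h(l)-h(l+r))$, whose mean is at most $2r^2sn/D_1$. This is negligible.

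Put the positions and values of $\Xi_{\le l}$ into the seed, and choose the pointers among the remaining columns. This leaves the prior unchanged. For all but a negligible fraction of seeds, these total correlations, averaged over the remaining order, are at most 1 for all $\tau,t$. Then
$$\sum_{i\le r}I(\Xi_{l+i};U\mid Z_\tau,Z_t)\le H(U)+1 .\qquad∎$$

### 4.2 A surrogate for the likelihood ratio

We describe what the memory knows about each column by a mixture of densities.

An *array* assigns an independent random *atom* to each block $a$. The atom consists of a uniform pointer $\theta_a$, a density $f_a$ on $\{\pm1\}^n$, and three bits. The first bit marks it *light* or *heavy*, the second says whether it is *flagged*, and the third is spare.

Its *cost* is $\kappa_a=\lceil1+\log\max f_a\rceil$, and its *color* is its cost together with the three bits. Put $\alpha_a=\mathbb P(\text{atom }a\text{ is heavy})$. In this subsection, $\mathbb E$ averages over atoms.

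An array is *admissible* if:

1. Light atoms are unflagged and cost at most $2b$. Unflagged atoms of cost above $6w$ have negligible probability.
2. $\sum_a\mathbb E\kappa_a=O(ms)$, $\ \sum_a\alpha_a=O(ms/b)$, and $\sum_a\mathbb P(a\text{ is flagged})=O(ms/w)$.
3. $\mathbb E\widehat f_a(I)$ is negligible, uniformly over $I\ne\emptyset$.
4. Given the color, the functions $f_a(x)$ and $f_a(-x)$ have the same law.

By condition 3, for fixed even $q$ and polynomials $P$ of bounded degree,
$$\mathbb E\langle f_a,P^q\rangle=O(\|P\|_2^q).\tag{3}$$

Let $\phi_a=T_\delta f_a$. Let $\bar\phi_a=\phi_a$ for a light atom and $\bar\phi_a=1$ for a heavy one. Define
$$\mathcal E_a=\Bigl\{y:\ \mathbb E\bar\phi_a(y)\le1+\tfrac1s+\delta^2s^\eta\sqrt{\alpha_a},\quad\mathbb E(\bar\phi_a(y)-1)^2\le\delta^2s^\eta\,\mathbb E\kappa_a\Bigr\},$$
and $\mathcal E=\bigcap_a\mathcal E_a$. By condition 2, for every set of blocks $T$ and every $y\in\bigcap_{a\in T}\mathcal E_a$,
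$$\prod_{a\in T}\mathbb E\bar\phi_a(y)\le e^2,\qquad\prod_{a\in T}\mathbb E\bar\phi_a(y)^2\le\exp\bigl(O(s^{1/2-5\eta})\bigr).\tag{4}$$
Also $\mathbb E\bar\phi_a(y)^2\le s$ on $\mathcal E_a$.

**Lemma 2.** *For an admissible array, the complement of $\mathcal E$ has negligible measure.*

*Proof.* By (2), a light atom has $\|\phi_a^{(k)}\|_q\le e(\delta\sqrt{q\kappa_a})^k$. Hence $\|\phi_a-1\|_q=O(\delta\sqrt{\kappa_a})$ for each fixed $q$. Minkowski's and Markov's inequalities then handle the second constraint.

For the first, write $\mathbb E\bar\phi_a-1=\sum_{k\ge1}\mathbb E[1_{\rm light}\phi_a^{(k)}]$. Odd terms vanish by condition 4. The terms above a fixed degree $k_0$ have total $L^2$ norm $O(s^{-\eta k_0})$.

By condition 3, each remaining term differs negligibly from $-\mathbb E[1_{\rm heavy}\phi_a^{(k)}]$. Cauchy–Schwarz and (3) bound its $L^2$ norm by $O(\delta^2\sqrt{\alpha_a})$, and hypercontractivity gives the same order in $L^q$. Apply Markov's inequality with $k_0$ and $q$ arbitrarily large. ∎

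Let $J$ be the set of heavy blocks, and put $F=1_{\mathcal E}\prod_a\bar\phi_a$. For a degree vector $\mathbf k\in\mathbb N^s$ put $\phi^{\mathbf k}=\prod_a\phi_a^{(k_a)}$. Grade the product $R=\prod_{a\in J}\phi_a$ by total degree:
$$R_k=\sum_{|\mathbf k|=k,\ \operatorname{supp}\mathbf k\subseteq J}\phi^{\mathbf k},\qquad R_{\le K}=\sum_{k\le K}R_k .$$
For fixed $k$, every partial sum of $R_k$ is bounded by $s^{O(1)}$. The *surrogate* of the array is
$$A(\theta)=\mathbb E\bigl[1\{\text{at most one atom is flagged}\}\,\langle F,R_{\le K}\rangle\bigm|\theta\bigr].$$
We set $A=0$ for inadmissible arrays. Write $\|A\|$ for the average of $|A(\theta)|$ over $\theta$. By (4), $\|A\|\le s^{O(1)}$.

The *weight* of an event $\mathcal A$ is $\operatorname{wt}(\mathcal A)=\mathbb E[1_{\mathcal A}\langle F,1\rangle]$. By (4), prescribing heavy colors in some blocks has weight at most $e^2$ times its probability.

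For a heavy atom, put $B_a=\sqrt{6w}$ if it is flagged, and $B_a=\sqrt{\min(\max(\kappa_a,b),6w)}$ otherwise. The variables $s^{4\eta}\delta^2B_a1\{a\in J\}$ are bounded, and by condition 2 their means sum to $O(1)$. Their sum therefore has a bounded exponential moment under the weight. Hence
$$\operatorname{wt}\Bigl\{\sum_{a\in J}\delta^2B_a>s^{-3\eta}\Bigr\}\ \text{ is negligible.}\tag{5}$$

The next lemma is the central estimate. It lets one column be known completely, provided the others cost somewhat less than $s^2$.

**Lemma 3.** *Fix $k\ge1$ and an admissible array. Let $R'$ be the part of $R_k$ indexed by any given set of degree vectors. Let $\mathcal A$ be an event determined by the colors, on which at most one atom is flagged. Then*
$$\mathbb E\bigl[1_{\mathcal A}|\langle F,R'\rangle|\bigr]\le s^{-\eta k}\operatorname{wt}(\mathcal A)+s^{-20}.$$

*Proof.* **Pruning.** Discard the event in (5). Also discard all heavy colors of probability below $s^{-C'}$, for a large constant $C'$. This removes the unflagged atoms of cost above $6w$.

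With $\ell=s^{1/2-4\eta}$, replace $F$ by $F'=F1\{F\le e^\ell\}$. The second bound in (4) makes this change negligible. Finally, discard outcomes with $\langle F',1\rangle<e^{-\ell}$. The total cost of these steps is at most $s^{-20}$.

Condition on all colors and all light atoms. Then $\pi=F'/\langle F',1\rangle$ is a fixed density bounded by $e^{2\ell}$, and the heavy atoms are independent. Write $\mathbb E'$ for the conditional expectation. Hölder's inequality and (3), with $q$ arbitrarily large, give
$$\mathbb E'\langle f_a,P^2\rangle\le s^{o(1)}\|P\|_2^2\qquad(a\in J,\ \deg P=O(1)).\tag{6}$$

**One factor.** Put $\|g\|_{[B]}^2=\sum_IB^{-|I|}\widehat g(I)^2$. For unflagged $a\in J$, bounded $h$, and fixed $g$ of bounded degree, we claim
$$\mathbb E'\|g\phi_a^{(h)}\|_{[B_a]}^2\le s^{o(1)}(\delta^2B_a)^h\|g\|_{[B_a]}^2.\tag{7}$$

It suffices to take $g$ homogeneous of degree $r$, and to bound the part of $gf_a^{(h)}$ in which the two monomials share exactly $i$ variables. This part has degree $r+h-2i$. Its squared $L^2$ norm is $O(\sum_{G,N}c_{G,N}^2)$, where $|G|=r-i$, $|N|=h-i$, and
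$$c_{G,N}=\sum_{|I|=i,\ I\cap(G\cup N)=\emptyset}\widehat g(G\cup I)\,\widehat f_a(N\cup I).$$
For a uniform random subset $T\subseteq[n]$, let $P_{G,T}=\sum_{I\subseteq T\setminus G,\,|I|=i}\widehat g(G\cup I)\chi_I$. Then
$$c_{G,N}=2^h\,\mathbb E_T\bigl[1\{N\cap T=\emptyset\}\,\widehat{f_aP_{G,T}}(N)\bigr].$$
Jensen's inequality, (2) and (6) give $\mathbb E'\sum c_{G,N}^2\le s^{o(1)}B_a^{2(h-i)}\|g\|_2^2$. Multiplying by $\delta^{2h}B_a^{-(r+h-2i)}$ proves (7).

For the flagged atom, (6) alone gives
$$\mathbb E'\langle g,\phi_a^{(h)}\rangle^2\le s^{o(1)}\delta^{2h}\|g^{(h)}\|_2^2\le s^{o(1)}(\delta^2B_a)^h\|g\|_{[B_a]}^2.\tag{8}$$

**All factors.** Only the part of $\pi$ of degree at most $k$ contributes to $\langle\pi,\phi^{\mathbf k}\rangle$. By (2), its $[B]$-norm is $O(1)$ for every $B\ge\sqrt b\ge2\ell$.

Multiply in the at most $k$ nontrivial factors in increasing order of $B_a$, with the flagged one last. The norms decrease as $B$ increases, and each dominates the constant coefficient. So (7) and (8) give
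$$\mathbb E'\langle\pi,\phi^{\mathbf k}\rangle^2\le s^{o(1)}\prod_a(\delta^2B_a)^{k_a}.$$

By condition 4, the terms for $\mathbf k$ and $\mathbf k'$ are orthogonal unless $(\mathbf k+\mathbf k')/2$ is an integer vector. Each such vector arises from $O(1)$ pairs. Therefore
$$\mathbb E'\langle\pi,R'\rangle^2\le s^{o(1)}\Bigl(\sum_{a\in J}\delta^2B_a\Bigr)^k\le s^{-2\eta k}.$$
Take square roots, multiply by $\langle F',1\rangle$, and average. ∎

**Lemma 4 (linearity).** *In an admissible array, declaring every atom of one block $a$ heavy changes $A$ by $O(s^{-20})$ in norm.*

*Proof.* The new array is admissible. Let its spare bit record which atoms were light. In this proof, $F$ and $R$ refer to the other blocks.

The new surrogate omits the factor $1_{\mathcal E_a}$. Restoring this factor is a negligible change, by Lemma 2. The remaining difference comes from the formerly light atoms, for which the two integrands differ by
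$$F1_{\mathcal E_a}\bigl(\phi_aR_{\le K}-(\phi_aR)_{\le K}\bigr).$$

Truncate $\phi_a$ at a large constant degree $K'$. By (2) and (4), this costs $s^{O(K)}\cdot O(s^{-\eta K'})\le s^{-20}$. Now remove $1_{\mathcal E_a}$, again at negligible cost. The remaining terms have total degrees between $K+1$ and $K+K'$, and Lemma 3 bounds them in the new array. ∎

Suppose the densities depend only on the first $t$ coordinates. Given a row $x$, the *extended array* multiplies each $f_a$ by $1+x(\theta_a)\chi_{\{t+1\}}$ and keeps the three bits. Let $A^x$ be its surrogate and $\mathcal E^x$ its set $\mathcal E$.

**Lemma 5 (one more row).** *Suppose the array is admissible, and so are its extensions by all but a negligible fraction of rows. Then, for uniform $x$,*
$$\mathbb E_x\|A^x-\Lambda(x)A\|=O(s^{-20}).$$

*Proof.* Put $q_a=1+\delta y_{t+1}x(\theta_a)$. For $y\in\mathcal E$, the quantities $\mathbb E[\bar\phi_aq_a]$ are independent functions of $x$. Their means are $\mathbb E\bar\phi_a(y)$ and their variances are at most $s/D$. So their product has second moment $O(1)$. The same holds if $q_a$ is omitted for heavy atoms.

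By Cauchy–Schwarz and Lemma 2, we may therefore compute $A^x$ for all $x$ with $\mathcal E$ in place of $\mathcal E^x$, at negligible cost.

Grade $Q=\prod_{a\in J}q_a$ by the power of $\delta$. The two integrands now differ by
$$F\prod_{a\notin J}q_a\sum_{k\le K}R_kQ_{>K-k}.$$
Neither $F$ nor $R_k$ depends on $y_{t+1}$, and each $q_a$ is positive with mean one over $x$. The error is thus at most the average, over atoms with at most one flag, of
$$\sum_{k\le K}|\langle F,R_k\rangle|\ \mathbb E_x|Q_{>K-k}|.$$

The last factor is always $s^{O(1)}$. Outside the event in (5) we have $\delta^2|J|\le s^{-3\eta}$, and Parseval's identity bounds this factor by $2s^{-\eta(K-k+1)}$. Apply Lemma 3 for $k\ge1$ and (4) for $k=0$. ∎

### 4.3 Following the algorithm

We now work under $P_0$. A *state* is a finite-valued, possibly randomized function of the data.

At each multiple $\tau$ of $w$ we will define a *snapshot* $W_\tau=(Z_\tau,U_\tau)$. Here $U_\tau$ is generated from the first $\tau$ rows and has at most $\exp(D^{1/9})$ values. We take $U_0$ constant.

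Column $j$ is *$\tau$-flagged* if its conditional density given $W_\tau$, evaluated at $X_j$, exceeds $e^w$. Let $V_j$ be the column together with this flag.

An array depending on a state $\omega$ *represents* $\omega$ if the following holds. Given $\theta_a=p$, draw an atom and then a point from $f_a$. The point and the atom's flag must have the conditional law of $X_p$ and its flag given $\omega$.

The *standard array* is built as follows. Let $f_j^\omega$ be the conditional density of $X_j$ given $\omega$. Let $\iota_j$ record $\lceil\log^+f_j^\omega(X_j)\rceil$, the flag and a spare bit. The spare bit is either zero or the flag from another snapshot.

Draw a pointer, and then draw $\iota_j$ for its column given $\omega$. Let $f_a$ be the density of the signed column given $(\omega,\iota_j)$. The atom is light when its cost is at most $b$ and both the flag and the spare bit vanish.

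**Lemma 6.** *Let $\omega$ have at most $2^{3M}$ values and be generated from $W_\tau$ and the next $w$ rows. Except with negligible probability, its standard array with $\tau$-flags is admissible. The same holds for the extension by the next unread row.*

*Proof.* Condition 4 follows from the pointer's sign.

By Hoeffding's inequality and a union bound, $|\operatorname{avg}_j\chi_I(X_j)|\le D^{-1/3}$ for all blocks and all $I\neq\emptyset$, except with negligible probability. Conditioning on any state and applying Markov's inequality gives condition 3. This includes the extended array, which represents $\omega$ together with the new row.

Except with probability $2^{-M}$, the data have conditional density at most $2^{4M}$ given $\omega$. The relative entropies of the columns then sum to at most $4M$. Since $\iota_j$ has $O(n)$ values, the mean cost for column $j$ is at most its relative entropy plus $O(\log s)$. Thus $\sum_a\mathbb E\kappa_a=O(ms)$.

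For each value of a snapshot, the flagged values of a column have uniform measure at most $e^{-w}$. So the probability that at least $3M/w$ columns are flagged is at most $2^{2M+sD}e^{-3M}$, which is negligible. Together with the cost bound, this gives condition 2.

For condition 1, let $f_j^*$ be the conditional density given $W_\tau$, the next $w$ rows and the randomness used to generate $\omega$. An unflagged column has $f_j^*(X_j)\le2^we^w$. The ratio $f_j^\omega(X_j)/f_j^*(X_j)$ has mean at most one. Hence, except with negligible probability, an unflagged column has
$$f_j^\omega(X_j)\le e^{3w}\quad\text{and}\quad P_0(\iota_j\mid\omega)\ge e^{-w}.$$
Its cost is then at most $5w$. Extension raises costs by at most one. ∎

**Lemma 7 (forgetting).** *Let $\omega'$ be a function of $\omega$. Suppose both are represented, with the same flags, by arrays that are admissible except with negligible probability. Suppose also that $\operatorname{avg}_jI(V_j;Y\mid\omega')$ is negligible in each block, for every $Y$ generated from $\omega$ with at most $(4D)^s$ values. Then*
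$$E_0\bigl\|E_0[A_\omega\mid\omega']-A_{\omega'}\bigr\|=O(s^{-19}).$$

*Proof.* Change from one array to the other one block at a time. The intermediate arrays are admissible whenever the two given ones are. At block $a$, apply Lemma 4 on both sides. Up to $O(s^{-20})$, the change is a sum of $s^{O(1)}$ terms
$$c(\omega,\theta_{-a})\bigl(E_0[\xi\mid\omega]-E_0[\xi\mid\omega']\bigr).$$
Here $\xi$ is a character of $X_{\theta_a}$ of degree at most $K$, multiplied by the indicator of a flag value. Set $c=0$ when either array is inadmissible. By (4), the average of $|c|$ over $\theta_{-a}$ is at most some $N_0=s^{O(1)}$.

Given $\omega$, let $Y=(\theta_{-a},\operatorname{sign}c)$ with probability $|c(\omega,\theta_{-a})|/(N_0(2D)^{s-1})$. Give the remaining probability to a dummy value. After conditioning on $\omega'$, the term above has mean norm at most
$$N_0\operatorname{avg}_{\theta_a}E_0\bigl|E_0[\xi\mid\omega',Y]-E_0[\xi\mid\omega']\bigr|.$$
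This is negligible by Pinsker's inequality. Sum over the $s$ blocks. ∎

Let $L_t(\theta)=P_\theta(Z_t)/P_0(Z_t)$ be the likelihood ratio of the memory state.

**Proposition 3.** *There is a random array, jointly distributed with the data under $P_0$, whose surrogate satisfies*
$$E_0\bigl\|L_n-E_0[A\mid Z_n]\bigr\|=O(s^{-2\eta}).$$

*Proof.* For $\tau\le t\le\tau+w$, we maintain a standard array for $(W_\tau,Z_t)$ with $\tau$-flags. Call its surrogate $A_t$, and put
$$\operatorname{err}_t=E_0\bigl\|L_t-E_0[A_t\mid Z_t]\bigr\|.$$
Initially $A_0=L_0=1$.

**Reading a row $x$.** We have $L_{t+1}=E_0[L_t\Lambda(x)\mid Z_{t+1}]$, and this linear update does not increase the error. Lemma 5 replaces $A_t\Lambda(x)$ by a surrogate for the state $(W_\tau,Z_t,x)$.

Lemma 7 then passes to $(W_\tau,Z_{t+1})$. Its information hypothesis follows from Lemma 1 applied to $(U_\tau,Y)$, because the flag is a function of $(X_j,W_\tau)$. Hence
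$$\operatorname{err}_{t+1}\le\operatorname{err}_t+O(s^{-19}).$$

**Changing the snapshot at $\tau'=\tau+w$.** Start with $U_{\tau'}$ empty. Suppose some $Y$ with at most $(4D)^s$ values, generated from $(W_\tau,Z_{\tau'},U_{\tau'})$, satisfies
$$\sum_a\operatorname{avg}_{j\in\text{block }a}I(V_j;Y\mid Z_{\tau'},U_{\tau'})>D^{-1/10}.$$
Append it to $U_{\tau'}$ and repeat. The corresponding sum of conditional entropies starts at no more than $s(n+1)$, so there are at most $s(n+1)D^{1/10}$ steps. Thus $U_{\tau'}$ has at most $\exp(D^{1/9})$ values, as required.

Adding $U_{\tau'}$ to $(W_\tau,Z_{\tau'})$ does not change the conditional law of the data. By construction, Lemma 7 now lets us pass to $W_{\tau'}$, still with the old flags. In the new standard array, use the $\tau'$-flags as spare bits.

**Changing the flags.** Exchange the flag and the spare bit. Both arrays are admissible by Lemma 6, and they share $F$ and $R$. Their integrands differ only when one system has at most one flagged atom and the other has at least two.

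By (4) and condition 2, each of these two events has weight $O((ms/w)^2)$. Apply Lemma 3 to each event, in the system that has at most one flag. The exchange costs $O((ms/w)^2+s^{-20})$.

Summing over rows and snapshots gives
$$\operatorname{err}_n=O\Bigl(ns^{-19}+\frac nw\cdot\frac{m^2s^2}{w^2}\Bigr)=O(s^{-2\eta}).\qquad∎$$

*Proof of Theorem 1.* For $y\in\mathcal E$, let $Q_y$ be the product measure on pointers with density $\prod_a\mathbb E[\bar\phi_a(y)\mid\theta_a]$. For every $g\ge0$,
$$\operatorname{avg}_\theta|A(\theta)|g(\theta)\le s^{O(1)}\max_{y\in\mathcal E}\int g\,dQ_y.\tag{9}$$
By (4) and $\mathbb E\bar\phi_a^2\le s$, the pairs $(\theta,\theta')$ that share a column have $Q_y\otimes Q_y$-measure $O(s^2/D)$.

Fix a rule $\psi:\mathbb R^d\to\{\pm1\}$. In model (1), $E_\theta[Y\psi(X)]=\langle\psi,r_\theta\rangle$ in $L^2(N(0,I_d))$, where $r_\theta$ is half the difference of the two component likelihood ratios.

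The function $r_\theta$ is centered and depends only on the relevant features. It has norm $O(1)$, since each relevant coordinate contributes a factor $1+O(1/s)$ to a component's second moment. Functions $r_\theta$ on disjoint feature sets are orthogonal. Therefore
$$\int|\langle\psi,r_\theta\rangle|\,dQ_y\le\Bigl\|\int\operatorname{sign}\langle\psi,r_\theta\rangle\,r_\theta\,dQ_y\Bigr\|_2=O(s/\sqrt D).$$

By (9) and Proposition 3, the algorithm's output satisfies $\mathbb E\,|E_\theta[Y\widehat\psi(X)]|=o(1)$. Since $\Upsilon(\psi)=\frac12-\frac12|E_\theta[Y\psi(X)]|$, its expected overlap tends to $\frac12$. This contradicts the choice of the sequence. ∎

**Remark.** The family $\mathcal D$ satisfies A1–A3. In the range of $d$ of Theorem 1, Proposition 2 therefore has the optimal exponent of $s$ among one-pass algorithms with $ds^{o(1)}$ bits.

### 4.4 Recovery of relevant features

**Theorem 2.** *The constant in Theorem 1 can be chosen so that, under the same conditions and prior, every output list $\widehat S$ of at most $\sqrt d$ features satisfies $\mathbb P(\widehat S\cap S\ne\emptyset)\le\varepsilon$.*

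*Proof.* Work along a sequence of counterexamples as before, and fix a list. By Cauchy–Schwarz in each block, the pointer tuples that meet the list have $Q_y$-measure $O\bigl(s\,(s\sqrt d/D)^{1/2}\bigr)$. This is negligible. Apply (9) and Proposition 3. ∎

## 5 Discussion and Open Questions

Changing the variances by $O(1/s)$ raises the sparsity exponent from 2 to 4 for one-pass methods with nearly linear memory. Extra memory then reduces the sample size quadratically, and searching random subsets for a correlated pair is optimal up to a factor $s^\varepsilon$.

The lower bound stops just below $m=\sqrt s$, because the sum in (5) is no longer small beyond that point. The upper bound continues to $m=s$, and we expect it to remain tight there. We have not treated multiple passes, and the constant $C$ is not explicit. The theorem does not restrict the method of [1] itself, which uses more memory than we allow.
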